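# Inclusion Certificates with Finitely Many Linking Functions: The Optimal Convergence Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Two inclusion certificates can be combined when they have the same marginal distribution on their shared variables. We study what is lost if they are only required to agree on $k$ functions of these variables. We consider two collections of polynomials that share $d$ variables in a hypercube, with the remaining variables in compact semialgebraic sets. Each collection is convexified exactly, together with the $k$ linking functions. We construct quadratic examples for which every choice of linking functions leaves a Hausdorff error of order at least $k^{-\rho}$, where $\rho=5/(2d)$ for $d\le5$ and $\rho=2/(d-1)$ for $d\ge5$. In particular, no finite collection of linking functions yields the simultaneous convex hull in these examples. We then show that one choice of linking functions, independent of the instance, attains this order for $d\le4$ and attains it up to a logarithmic factor for $d\ge5$. Moments, partitions into boxes, and their combinations achieve at best the smaller worst-case exponent $2/d$.

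## 1 Introduction

Relaxations of nonconvex programs are usually assembled from convex hulls of small blocks of functions. If one block depends on $(u,v)$ and another on $(u,w)$, intersecting their hulls does not in general give the hull of the whole system. Tawarmalani [18] explains this loss using inclusion certificates, which are probability measures that express a point as a convex combination of points of the domain. The two hulls may rely on certificates that distribute $u$ differently. Corollary 3.10 in [18] shows that nothing is lost for two functions if the certificates of their convex envelopes have the same marginal on $u$.

When the marginals do not agree automatically, a formulation can bring them closer. One appends functions $\phi_1(u),\dots,\phi_k(u)$ to both blocks, convexifies each enlarged block, and identifies the two copies of each new variable. We call the $\phi_i$ *linking functions*. They replace equality of marginals by $k$ linear equations. Suppose, for example, that $u\in[0,1]^d$ and both blocks are affine in each $u_i$. Then $u$ can be restricted to the vertices, and the $2^d$ multilinear monomials give an exact formulation; see [18] and, for related results, [4, 20]. This paper asks how far such finite linking can be taken for general polynomials.

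Consider $z_1\ge v^2-2uv$ and $z_2\ge(u+w)^2$ over $[0,1]^3$. For each $t\in[0,1]$, the inequality

$$z_1+z_2+2t(v-u-w)+t^2\ge0$$

is valid, because its left-hand side is at least $(u-t+w-v)^2+2vw$. To write it as a sum of two inequalities, one for each block, we must transfer the function $\max\{u-t,0\}^2$ from one block to the other. These functions span an infinite-dimensional space. We will see that no finite collection of linking functions is exact here, although the hull itself is semidefinite representable [2]. The first $k$ moments leave an error of order $k^{-2}$, while the best $k$ functions leave an error of order $k^{-5/2}$.

The closest earlier work fixes the type of linking function in advance. Sparse moment hierarchies [13, 19] use monomials. Grimm, Netzer, and Schweighofer [8] prove convergence by approximating a partial minimum with a polynomial, and our analysis starts from the same splitting idea. Korda, Magron, and Ríos-Zertuche [12] derive rates that also account for the sum-of-squares approximation within each block. Nie, Qu, Tang, and Zhang [15] characterize finite convergence and show that it can fail. In optimal transport, Alfonsi et al. [1] obtain rates when marginal constraints are tested with piecewise constant or piecewise affine functions. We are not aware of an earlier lower bound for these relaxations that covers every choice of linking functions, or of a choice that improves on the order achieved by moments.

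In Section 2, we prove that arbitrary linking functions leave an error of order at least $k^{-\rho(d)}$ on certain quadratic instances, where

$$\rho(d)=\begin{cases}5/(2d)&\text{if }d\le5,\\ 2/(d-1)&\text{if }d\ge5.\end{cases}$$

One instance has box domains. Another has a single function in each block, as in Corollary 3.10 of [18]. In Section 3.1, we show that moments achieve the exponent $2/d$ and that partitioning into boxes does not improve it. In Section 3.2, we show that $\rho(d)$ is attained for all polynomial blocks whose private variables lie in compact semialgebraic sets, up to a logarithmic factor when $d\ge5$. We extend this bound to trees of blocks over a hypercube and show that semialgebraicity cannot be dropped. Throughout, the blocks are convexified exactly and only the linking functions are counted. We make no claim about running time.

## 2 Linked Convex Hulls

### 2.1 Theoretical Framework

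Let $U=[0,1]^d$ with $d\ge1$. We write $u=(u_1,u')$ and $s_+=\max\{s,0\}$, and denote the Euclidean norm by $|\cdot|$. For a function $g$ and a linear space $L$ of functions on $U$, let

$$\operatorname{dist}(g,L)=\inf_{\phi\in L}\sup_{u\in U}|g(u)-\phi(u)|.$$

The positive constants $c$ and $C$ may change from line to line. They may depend on $d$ and on the instance, but never on $k$ or on the linking functions.

An *instance* consists of non-empty compact sets $V$ and $W$ in Euclidean spaces and vectors of polynomials $H_1(u,v)$ and $H_2(u,w)$. It is *semialgebraic* if $V$ and $W$ are. Its simultaneous convex hull is

$$S=\operatorname{conv}\{(u,v,w,z_1,z_2)\mid z_1\ge H_1(u,v),\ z_2\ge H_2(u,w),\ (u,v,w)\in U\times V\times W\}.$$

This set is closed, since it is the sum of a compact set and an orthant. Graphs are covered by listing each function together with its negative. All certificates below have finite support.

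**Definition 2.1.** *Let $\Phi=(\phi_1,\dots,\phi_k)$ be arbitrary real functions on $U$, and let $L(\Phi)$ be the span of $1,u_1,\dots,u_d,\phi_1,\dots,\phi_k$. The relaxation $R(\Phi)$ consists of the points $(u,v,w,z_1,z_2)$ for which there are certificates $\mu_1$ of $(u,v)$ on $U\times V$ and $\mu_2$ of $(u,w)$ on $U\times W$ such that*

$$z_1\ge E_{\mu_1}[H_1],\qquad z_2\ge E_{\mu_2}[H_2],\qquad E_{\mu_1}[\Phi]=E_{\mu_2}[\Phi].$$

*Its error, $\operatorname{err}(\Phi)$, is the supremum over $x\in R(\Phi)$ of the Euclidean distance from $x$ to $S$.*

Thus $R(\Phi)$ is the projection of the formulation described in the introduction. Since $S\subseteq R(\Phi)$, the error is the Hausdorff distance between the two sets.

Consider an affine function $\ell=\ell_1(u,v,z_1)+\ell_2(u,w,z_2)$ with non-negative coefficients on $z_1$ and $z_2$. Let $\|\ell\|$ be the norm of its gradient, and define

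$$A(u)=\min_{v\in V}\ell_1(u,v,H_1(u,v)),\qquad B(u)=\min_{w\in W}\ell_2(u,w,H_2(u,w)).$$

Then $\ell\ge0$ is valid for $S$ if and only if $A+B\ge0$ on $U$. We say that $g$ *splits* $\ell$ if $-A\le g\le B$ on $U$. We say that $\ell$ *forces* $g$ if $-A=g=B$ on $U$.

**Lemma 2.2.** *Let $L=L(\Phi)$.*

1. *If $g$ splits $\ell$, then $\ell\ge-2\operatorname{dist}(g,L)$ on $R(\Phi)$.*
2. *If $\ell$ forces $g$, then $2\operatorname{dist}(g,L)\le\|\ell\|\operatorname{err}(\Phi)$.*

*Proof.* Let $x\in R(\Phi)$ have certificates $\mu_1$ and $\mu_2$. For each $\phi\in L$,

$$\ell(x)\ge E_{\mu_1}[A]+E_{\mu_2}[B]\ge E_{\mu_2}[g]-E_{\mu_1}[g]=E_{\mu_2}[g-\phi]-E_{\mu_1}[g-\phi].$$

This proves the first statement.

For the second, let $G\subset U$ be finite, and suppose that $\epsilon=\min_{\phi\in L}\max_G|g-\phi|$ is positive. Linear programming duality gives $\nu\in\mathbb R^G$ that annihilates $L$ and satisfies $\|\nu\|_1=1$ and $\langle\nu,g\rangle=\epsilon$. Since $1\in L$, both $2\nu^+$ and $2\nu^-$ are probability measures. Lift $2\nu^+$ to $U\times V$ using minimizers in the definition of $A$, and lift $2\nu^-$ to $U\times W$ using minimizers in the definition of $B$. Taking expectations gives $x\in R(\Phi)$ with

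$$\ell(x)=2\langle\nu^+,A\rangle+2\langle\nu^-,B\rangle=-2\epsilon.$$

Since $\ell\ge0$ on $S$, we obtain $2\epsilon\le\|\ell\|\operatorname{err}(\Phi)$.

Hence, for each finite $G$, the set of $\phi\in L$ with $2|g-\phi|\le\|\ell\|\operatorname{err}(\Phi)$ on $G$ is non-empty. These sets decrease as $G$ grows, and they are compact once restriction to $G$ is injective on $L$. They therefore have a common element. □

Let $\Lambda$ be the set of affine functions $\ell$ with $\|\ell\|=1$ and $\min_S\ell=0$. For these functions, we assign the constant term and the terms in $u$ to $\ell_2$. The set $\Lambda$ is bounded, and it is semialgebraic if the instance is. By projecting onto $S$, we see that

$$\operatorname{err}(\Phi)=\sup\{-\ell(x)\mid \ell\in\Lambda,\ x\in R(\Phi)\}.\tag{1}$$

The next lemma allows us to use integral operators even when the linking functions are not measurable.

**Lemma 2.3.** *Let $\Theta$ be a compact box, $K$ a continuous function on $\Theta\times U$, and $L$ a space of functions on $U$ of dimension at most $n$. Suppose that $\epsilon>0$ and $\operatorname{dist}(K(\theta,\cdot),L)\le\epsilon$ for all $\theta\in\Theta$. Then there is a bounded measurable kernel $K'$ of rank at most $n$ with $|K-K'|\le2\epsilon$.*

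*Proof.* Partition $\Theta$ and $U$ into finitely many boxes so that $K$ varies by at most $\epsilon/2$ on each product of boxes. Fix a representative point in each box, and let $\bar\theta$ and $\bar u$ represent the boxes of $\theta$ and $u$. Choose $\phi_{\bar\theta}\in L$ within $3\epsilon/2$ of $K(\bar\theta,\cdot)$, and set $K'(\theta,u)=\phi_{\bar\theta}(\bar u)$. □

### 2.2 Lower Bounds for Arbitrary Linking Functions

By Lemma 2.2, it suffices to force a family of functions that no small linear space approximates well. We use

$$r_{a,t}(u)=(u_1+\langle a,u'\rangle-t)_+^2,\qquad (a,t)\in\Theta=[0,1]^{d-1}\times[0,d].$$

For such ridge functions, the exponent $5/(2d)$ appears in the $L_2$ width bounds of Siegel and Xu [17]. When $d>5$, we need a stronger bound in the uniform norm. The following proof gives both bounds, using the trace-norm method for approximate rank; see [14].

**Proposition 2.4.** *Let $L$ be a space of functions on $U$ of dimension at most $n$, where $n\ge1$. If $\operatorname{dist}(r_{a,t},L)\le\epsilon$ for all $(a,t)\in\Theta$, then $\epsilon\ge c\,n^{-\rho(d)}$.*

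*Proof.* We may assume that $\epsilon>0$. The hypothesis also holds for $t>d$, since $r_{a,t}$ then vanishes on $U$. Let

$$\beta(s)=\frac12\sum_{i=0}^3(-1)^i\binom3i(s-i)_+^2,\qquad \psi(s)=\sum_{i=0}^{d+2}(-1)^i\binom{d+2}i(s-i)_+^2 .\tag{2}$$

The function $\beta$ is the quadratic B-spline. It is non-negative, is supported on $[0,3]$, and has integral one. The function $\psi$ is obtained from $2\beta$ by taking $d-1$ further differences. It is therefore non-zero and supported on $[0,d+2]$, and its Fourier transform satisfies

$$|\hat\psi(\xi)|^2\le4\,|1-e^{-2\pi \mathrm i\xi}|^{2(d-1)}\le C|\xi|^{d-1}.\tag{3}$$

For $0<\delta\le1/(2d+4)$, define a kernel on $\Theta\times U$ by

$$K((a,t),u)=\psi\Big(\frac{u_1+\langle a,u'\rangle-t}{\delta}\Big)=\delta^{-2}\sum_{i=0}^{d+2}(-1)^i\binom{d+2}i r_{a,t+i\delta}(u).$$

By Lemma 2.3, there is a kernel $K'$ of rank at most $n$ with $|K-K'|\le\gamma$, where $\gamma=2^{d+3}\epsilon\delta^{-2}$.

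First, we estimate the Lebesgue norms of $K$ on $\Theta\times U$. Integrating first in $t$ gives

$$\|K\|_1\le C\delta,\qquad c\delta\le\|K\|_2^2\le C\delta.\tag{4}$$

The lower bound holds because, when $u_1\ge1/2$, the whole support in $t$ lies in $[0,d]$.

Second, we bound the norm of the operator $T:L_2(U)\to L_2(\Theta)$ with kernel $K$. Extend $f\in L_2(U)$ by zero, and define $Tf(a,t)$ by the same integral for all $(a,t)\in\mathbb R^{d-1}\times\mathbb R$. Its Fourier transform in $t$ is $\delta\hat\psi(-\delta\xi)\hat f(\xi,\xi a)$. Plancherel's theorem, the substitution $\xi'=\xi a$, and (3) give

$$\iint|Tf|^2\,da\,dt=\iint\frac{\delta^2|\hat\psi(-\delta\xi)|^2}{|\xi|^{d-1}}\,|\hat f(\xi,\xi')|^2\,d\xi'\,d\xi\le C\delta^{d+1}\|f\|_2^2 .$$

For $d=1$, the integrals over $a$ and $\xi'$ are absent. Therefore $\|T\|\le C\delta^{(d+1)/2}$.

Third, we compare $K$ and $K'$. The trace norm of the operator with kernel $K'$ is at most $\sqrt n\,\|K'\|_2$. Hence

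$$\|K\|_2^2-\gamma\|K\|_1\le\langle K,K'\rangle\le\|T\|\sqrt n\,\|K'\|_2\le C\delta^{(d+1)/2}\sqrt n\,(\sqrt\delta+\gamma).$$

Using (4) and dividing by $\delta$, we find a constant $C_0$, depending only on $d$, such that

$$1\le C_0\sqrt{n\delta^d}+C_0\,\epsilon\,\delta^{-2}\big(1+\sqrt{n\delta^{d-1}}\big).\tag{5}$$

Finally, fix $0<c_0\le1/(2d+4)$ with $C_0c_0^{d/2}\le1/2$. For $\delta=c_0n^{-1/d}$, the first term on the right of (5) is at most $1/2$, and $n\delta^{d-1}\le1/\delta$. Thus $\epsilon\ge c\delta^{5/2}\ge cn^{-5/(2d)}$. If $d\ge2$, we may also take $\delta=c_0n^{-1/(d-1)}$. The first term is again at most $1/2$, and now $n\delta^{d-1}\le1$. Thus $\epsilon\ge c\delta^2\ge cn^{-2/(d-1)}$. □

We next force these functions with quadratics over a box.

**Example 2.5.** Let $V=W=[0,d]$. Let $H_1$ consist of

$$v^2-2u_1v\quad\text{and}\quad -u_iv\ \ (2\le i\le d),$$

and let $H_2$ consist of

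$$(u_1+w)^2,\quad (u_1+w)u_i\ \ (2\le i\le d),\quad\text{and}\quad u_iu_j\ \ (2\le i\le j\le d).$$

For $d=1$, this is the example of the introduction. Fix $(a,t)\in\Theta$ and write $s=u_1+\langle a,u'\rangle-t$, so that $|s|\le d$. Up to affine terms, $v^2-2vs$ is a non-negative combination of the entries of $H_1$, and $(s+w)^2$ is a non-negative combination of the entries of $H_2$. All coefficients are bounded uniformly over $\Theta$. Moreover,

$$\min_{v\in V}(v^2-2vs)=-s_+^2,\qquad \min_{w\in W}(s+w)^2=s_+^2 .$$

Hence each $r_{a,t}$ is forced by some $\ell$ with $\|\ell\|\le C$. □

For $d\ge2$, Example 2.5 has several functions in each block. One function per block suffices if the domains are allowed to be curved.

**Lemma 2.6.** *Let $g$ have a $1$-Lipschitz gradient on $D=[-4,4]^d$. Write points of $\mathbb R^{d+1}$ as $v=(v_0,\bar v)$, and let $h(u,v)=\frac12|u|^2+\langle u,\bar v\rangle$. There are compact convex sets $V,W\subset\mathbb R^{d+1}$ such that, for $H_1=H_2=h$, each translate $g(u-t)$ with $t\in[-3,3]^d$ is forced by some $\ell$ with $\|\ell\|\le C$. If $g$ is semialgebraic, so are $V$ and $W$.*

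*Proof.* For $x,y\in D$, we have $g(x)\le g(y)+\langle\nabla g(y),x-y\rangle+\frac12|x-y|^2$, with equality when $y=x$. Define

$$W=\operatorname{conv}\Big\{\big(g(y)-\langle\nabla g(y),y\rangle+\tfrac12|y|^2,\ \nabla g(y)-y\big)\ \Big|\ y\in D\Big\}.$$

Then $g(x)=\frac12|x|^2+\min_{w\in W}(w_0+\langle\bar w,x\rangle)$ on $D$. Consequently,

$$\ell_2=z_2+w_0-\langle t,\bar w+u\rangle+\tfrac12|t|^2$$

yields $B(u)=g(u-t)$. Define $V$ and $\ell_1$ in the same way from $-g$. Then $A(u)=-g(u-t)$. The last statement follows from the Carathéodory and Tarski–Seidenberg theorems. □

**Theorem 2.7.** *For each $d\ge1$, the following two semialgebraic instances satisfy*

$$\operatorname{err}(\Phi)\ge c\,k^{-\rho(d)}$$

*for all $k\ge1$ and all $\Phi:U\to\mathbb R^k$:*

1. *the instance of Example 2.5;*
2. *the instance of Lemma 2.6 for $g(x)=\alpha\,(d\,x_1+|x'|^2)_+^2$, where $\alpha>0$ is small enough that $\nabla g$ is $1$-Lipschitz on $D$.*

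*In particular, $R(\Phi)\ne S$ for every finite collection of linking functions.*

*Proof.* The space $L(\Phi)$ has dimension at most $k+d+1$. For the first instance, Lemma 2.2 gives $\operatorname{dist}(r_{a,t},L(\Phi))\le C\operatorname{err}(\Phi)$ for all $(a,t)\in\Theta$. The result follows from Proposition 2.4.

For the second instance, let $\sigma(u)=(d\,u_1+|u'|^2-d+1,\ u')$. This map is injective. Also $\sigma(U)\supseteq U$, because $0\le|u'|^2\le d-1$ on $U$. Given $(a,\tau)\in\Theta$, set

$$t=\Big(\frac{\tau+|a|^2/4+d-1}{d},\ -\frac a2\Big)\in[-3,3]^d .$$

Then $g(u-t)=\alpha\,r_{a,\tau}(\sigma(u))$. By Lemmas 2.2 and 2.6, each $r_{a,\tau}$ is within $C\operatorname{err}(\Phi)$, on $U$, of the space $\{\phi\circ\sigma^{-1}\mid\phi\in L(\Phi)\}$. Proposition 2.4 applies again. □

Theorem 2.7 allows the linking functions to be designed for the instance. It therefore limits every formulation that links the two blocks through finitely many functions of $u$.

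## 3 Optimal vs. Polynomial Linking Functions

Observe that $\rho(d)>2/d$ for every $d$. We first show that the standard linking functions do not get past the exponent $2/d$. We then show that Theorem 2.7 nevertheless gives the correct exponent.

### 3.1 Moments and Partitions

Partition $U$ into finitely many boxes $Q_i$, with common boundaries assigned arbitrarily, and choose degrees $p_i\ge0$. We call $\Phi$ a *piecewise moment system* if it lists, for each $i$, the monomials of total degree at most $p_i$ multiplied by the indicator of $Q_i$. A single box gives ordinary moments. The choice $p_i=0$ requires the two certificates to put equal mass on each box. We use the Jackson kernel and Bernstein's inequality; see [5] for both.

**Proposition 3.1.** *For every instance, the monomials of total degree at most $p$ satisfy $\operatorname{err}(\Phi)\le Ck^{-2/d}$, where $k=\binom{p+d}{d}$. For Example 2.5, every piecewise moment system with $k$ functions satisfies $\operatorname{err}(\Phi)\ge ck^{-2/d}$.*

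*Proof.* Let $\ell\in\Lambda$, substitute $u_i=(1-\cos\theta_i)/2$, and regard $A$ and $B$ as functions of $\theta\in\mathbb R^d$. Each is a minimum of functions whose Hessians are bounded by some $M$ independent of $\ell$. Using a minimizer at $\theta$, we get

$$A(\theta+y)+A(\theta-y)\le2A(\theta)+M|y|^2,$$

and the same holds for $B$.

Let $m=\lfloor p/d\rfloor$. The Jackson kernel is an even, non-negative trigonometric polynomial of degree at most $m$ whose integral over $[-\pi,\pi]$ is one and whose second moment is at most $C(m+1)^{-2}$. Let $\bar A$ and $\bar B$ be obtained by convolving with it in each coordinate. Then

$$\bar A+\bar B\ge0,\qquad \bar A\le A+\epsilon,\qquad \bar B\le B+\epsilon,$$

where $\epsilon=C(m+1)^{-2}$. Since $\bar B$ is even in each $\theta_i$, it is a polynomial in $u$ of total degree at most $p$. It splits $(\ell_1+\epsilon)+(\ell_2+\epsilon)$. Lemma 2.2 and (1) now give $\operatorname{err}(\Phi)\le2\epsilon\le Ck^{-2/d}$.

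For the second statement, note that $k\ge\sum_i(p_i+1)^d/d!$ and that the volumes of the boxes sum to one. Hence some box $Q_i$ of positive volume has a side of length $\lambda\ge c\,q\,k^{-1/d}$, where $q=p_i+1$. Take the open segment parallel to this side through the center of $Q_i$, and parametrize it by $s\in(-\lambda/2,\lambda/2)$. On this segment, the elements of $L(\Phi)$ are polynomials of degree at most $q$. Each function $(s-\tau)_+^2$ with $|\tau|\le\lambda/2$ is the restriction of some $r_{a,t}$ with $a=(1,\dots,1)$.

Let $\delta=\lambda/(12q)$. By (2) and Lemma 2.2, $\beta(s/\delta)$ is within $C\delta^{-2}\operatorname{err}(\Phi)$ of a polynomial $P$ of degree at most $q$. Suppose that this quantity is at most $1/8$. Since $0\le\beta\le3/4$, $\beta(0)=0$, and $\beta(1)=1/2$, we have $|P|\le1$ on the segment and $P(\delta)-P(0)\ge1/4$. However, Bernstein's inequality gives

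$$|P'(s)|\le \frac{q}{\sqrt{\lambda^2/4-s^2}}<\frac{3q}{\lambda}\qquad\text{for }0\le s\le\delta,$$

so that $P(\delta)-P(0)<1/4$. This contradiction shows that $\operatorname{err}(\Phi)\ge c\delta^2\ge ck^{-2/d}$. □

### 3.2 Linking Functions that Attain the Optimal Exponent

The proof above uses only a bound on curvature. For semialgebraic instances, we can also find a splitting function whose curvature has bounded variation along coordinate lines.

In this subsection, $\Lambda$ is semialgebraic unless stated otherwise. We call $f:\Lambda\times\mathbb R^n\to\mathbb R$ *regular* if it is bounded and semialgebraic and there is an $M$ such that $\frac M2|\theta|^2-f(\ell,\theta)$ is convex in $\theta$ for every $\ell$. We usually suppress $\ell$. Sums of regular functions are regular. So are their infima over some of the coordinates of $\theta$, since a supremum of convex functions is convex. With $e_i$ denoting the $i$th unit vector, let

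$$\Delta^3_{i,\delta}g(\theta)=g(\theta+3\delta e_i)-3g(\theta+2\delta e_i)+3g(\theta+\delta e_i)-g(\theta).$$

Inserting a function with Lipschitz gradient between a semiconvex and a semiconcave function is Ilmanen's lemma [9]. We carry out the insertion with a convex envelope, following an idea used in [11, 3], because this operation preserves semialgebraicity.

**Lemma 3.2.** *Let $A$ and $B$ be regular on $\Lambda\times\mathbb R^d$, with $A+B\ge0$. There is a function $g$ such that $-A\le g\le B$ and both $g$ and $-g$ are regular. Further, there is a constant $N$ such that, for all $\ell$, $\theta$, $i$, and $\delta>0$,*

$$\sum_{n\in\mathbb Z}\big|\Delta^3_{i,\delta}g(\theta+n\delta e_i)\big|\le N\delta^2 .\tag{6}$$

*Proof.* Choose one $M$ for both $A$ and $B$, and let $q(\theta)=\frac M2|\theta|^2$. Let $\Gamma$ be the convex envelope of $B+q$ over $\mathbb R^d$, and set $g=\Gamma-q$. Since $q-A$ is a convex minorant of $B+q$, we have $-A\le g\le B$. In particular, $g$ is bounded, and it is continuous in $\theta$.

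The value $\Gamma(\theta)$ is the infimum of $E_\mu[B+q]$ over certificates $\mu$ of $\theta$. By Carathéodory's theorem, certificates with $d+2$ points suffice. The Tarski–Seidenberg theorem then shows that $g$ is semialgebraic jointly in $(\ell,\theta)$.

Write $D_yf(\theta)=f(\theta+y)+f(\theta-y)-2f(\theta)$. Then $D_yq=M|y|^2$ and $D_y(B+q)\le2M|y|^2$. Translating a certificate $\mu$ of $\theta$ by $\pm y$ gives certificates of $\theta\pm y$. Therefore

$$\Gamma(\theta+y)+\Gamma(\theta-y)\le2E_\mu[B+q]+2M|y|^2 .$$

Taking the infimum over $\mu$ and using the convexity of $\Gamma$, we obtain $0\le D_y\Gamma\le2M|y|^2$. Equivalently, $|D_yg|\le M|y|^2$. Thus $q+g$ and $q-g$ are continuous and midpoint convex, so $g$ and $-g$ are regular.

The functions $s\mapsto D_{\delta e_i}g(\theta+se_i)$ are continuous and form a semialgebraic family with parameters $(\ell,\theta,\delta)$. By the monotonicity theorem and uniform finiteness [6, Chapter 3], there is an $m$, independent of the parameters, such that $\mathbb R$ can be divided into at most $m$ intervals on which the function is monotone. Each of these functions is bounded in absolute value by $M\delta^2$, so its total variation is at most $2mM\delta^2$. Since

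$$\Delta^3_{i,\delta}g(\theta)=D_{\delta e_i}g(\theta+2\delta e_i)-D_{\delta e_i}g(\theta+\delta e_i),$$

(6) follows with $N=2mM$. □

We approximate functions that satisfy (6) by the multilevel method used for widths of Sobolev classes [10]. It relies on the following theorem of Kashin [10], in the sharp form due to Garnaev and Gluskin [7]. For all positive integers $m$ and $n$, there is a subspace $E\subseteq\mathbb R^n$ of dimension at most $m$ such that

$$\min_{y\in E}\|x-y\|_\infty\le C\sqrt{\frac{\log(2+n/m)}{m}}\;\|x\|_2\qquad\text{for all }x\in\mathbb R^n,\tag{7}$$

where $C$ is an absolute constant. For $k\ge2$, define

$$\eta_d(k)=\begin{cases}k^{-5/(2d)}&\text{if }d\le4,\\ k^{-1/2}\log^2k&\text{if }d=5,\\ (k/\log k)^{-2/(d-1)}&\text{if }d\ge6.\end{cases}$$

**Lemma 3.3.** *For each $d$ and all sufficiently large $k$, there is a space $L$ of continuous functions on $U$, of dimension at most $k$, with the following property. Every continuous $g:\mathbb R^d\to\mathbb R$ that satisfies (6) has $\operatorname{dist}(g,L)\le CN\eta_d(k)$, where $C$ depends only on $d$.*

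*Proof.* By scaling, assume that $N=1$. For $j\ge1$, let $G_j=U\cap2^{-j}\mathbb Z^d$. Let $X_j$ be the space of continuous functions on $U$ that are polynomials of degree at most two in each variable on every dyadic cube of side $2^{1-j}$. Then $X_{j-1}\subseteq X_j$. Restriction to $G_j$ identifies $X_j$ with $\mathbb R^{G_j}$, and $\sup_U|f|\le C\max_{G_j}|f|$ for $f\in X_j$.

Let $I_jg\in X_j$ interpolate $g$ on $G_j$. Since $g$ is continuous, $I_jg\to g$ uniformly on $U$. For $j\ge2$, let $g_j=I_jg-I_{j-1}g$. We claim that

$$\sup_U|g_j|\le C4^{-j},\qquad \Big(\sum_{x\in G_j}g_j(x)^2\Big)^{1/2}\le C2^{j(d-5)/2}.\tag{8}$$

In one variable, let $y_0,\dots,y_4$ be values at five equally spaced nodes, and interpolate $y_0,y_2,y_4$ by a quadratic. With $\Delta^3y_n=y_{n+3}-3y_{n+2}+3y_{n+1}-y_n$, the errors at the other two nodes are

$$\tfrac18(3\Delta^3y_0+\Delta^3y_1)\qquad\text{and}\qquad-\tfrac18(\Delta^3y_0+3\Delta^3y_1).$$

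In $d$ variables, $I_{j-1}=P_1\cdots P_d$, where $P_i$ interpolates in the $i$th variable, and

$$\mathrm{Id}-I_{j-1}=\sum_{i=1}^dP_1\cdots P_{i-1}(\mathrm{Id}-P_i).$$

Let $\delta=2^{-j}$ and $x\in G_j$. It follows that $g_j(x)=g(x)-I_{j-1}g(x)$ is a linear combination, with bounded coefficients, of the differences $\Delta^3_{i,\delta}g(y)$ with $y\in G_j$ and $\|y-x\|_\infty\le4\delta$. By (6), each difference is at most $\delta^2$ in absolute value. This gives the first bound in (8). Also by (6), the squares of the differences in direction $i$ sum to at most $\delta^4$ on each of the $(2^j+1)^{d-1}$ grid lines in that direction. This gives the second bound.

Given positive integers $m_j$, (7) and (8) provide subspaces $E_j\subseteq X_j$, independent of $g$, with $\dim E_j\le m_j$ and

$$\operatorname{dist}(g_j,E_j)\le C\,2^{j(d-5)/2}\sqrt{\frac{\log(2+2^{jd}/m_j)}{m_j}}.\tag{9}$$

By (8), discarding all levels above $j$ costs at most $C4^{-j}$. Fix an integer $J\ge2$. We distinguish three cases.

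*Case $d\le4$.* Take $L=X_J+\sum_{i=1}^JE_{J+i}$ with $m_{J+i}=\lceil2^{Jd-i/2}\rceil$. Then $\dim L\le C2^{Jd}$. By (9),

$$\operatorname{dist}(g,L)\le C2^{-5J/2}\sum_{i\ge1}\sqrt i\;2^{i(2d-9)/4}+C4^{-2J}\le C2^{-5J/2}.$$

*Case $d=5$.* Take $L=X_1+\sum_{j=2}^JE_j$ with $m_j=J^32^{4J}$. Then $\dim L\le CJ^42^{4J}$. The logarithm in (9) is at most $CJ$, so each retained level contributes at most $C4^{-J}/J$. Hence $\operatorname{dist}(g,L)\le C4^{-J}$.

*Case $d\ge6$.* Take $L=X_1+\sum_{i=0}^{J-2}E_{J-i}$ with $m_{J-i}=\lceil J2^{J(d-1)-i/2}\rceil$. Then $\dim L\le CJ2^{J(d-1)}$. The logarithm in (9) is again at most $CJ$, and

$$\operatorname{dist}(g,L)\le C4^{-J}\sum_{i\ge0}2^{-i(2d-11)/4}+C4^{-J}\le C4^{-J}.$$

In each case, choose the largest $J$ for which the bound on $\dim L$ is at most $k$. The resulting distance is at most $C\eta_d(k)$. □

**Theorem 3.4.** *For each $d\ge1$ and $k\ge2$, there is a continuous map $\Phi_{d,k}:U\to\mathbb R^k$, depending only on $d$ and $k$, such that every semialgebraic instance satisfies*

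$$\operatorname{err}(\Phi_{d,k})\le C\,\eta_d(k),$$

*where $C$ depends on the instance but not on $k$.*

*Proof.* Define $\kappa(s)=3s^2-2s^3$ on $[0,1]$, and extend it by $0$ to the left and by $1$ to the right. We apply $\kappa$ to vectors coordinate by coordinate. This map is semialgebraic, has a bounded Lipschitz derivative, and sends $\mathbb R^d$ onto $U$. Its restriction to $U$ is a homeomorphism, whose inverse we denote by $\kappa^{-1}$.

Let $L$ be the space of Lemma 3.3, and let the entries of $\Phi_{d,k}$ span $\{f\circ\kappa^{-1}\mid f\in L\}$. For the finitely many $k$ not covered by that lemma, take $\Phi_{d,k}=0$, whose error is finite.

Consider $\ell\in\Lambda$ and the associated functions $A$ and $B$. The functions $\theta\mapsto\ell_1(\kappa(\theta),v,H_1(\kappa(\theta),v))$ are bounded and have Lipschitz gradients on $\mathbb R^d$, uniformly in $\ell\in\Lambda$ and $v\in V$. Therefore $A\circ\kappa$ is regular. The same argument applies to $B\circ\kappa$. Their sum is non-negative on all of $\mathbb R^d$, because $\kappa$ takes values in $U$.

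Let $g$ be the function that Lemma 3.2 provides for this pair. Then $g\circ\kappa^{-1}$ splits $\ell$. By Lemma 3.3, its distance from $L(\Phi_{d,k})$ is at most $C\eta_d(k)$, uniformly in $\ell$. The result follows from Lemma 2.2 and (1). □

The improvement over moments has a simple explanation. Piecewise moment systems resolve every part of $U$ separately, and their error is set by the place where the curvature of the splitting function jumps. By (6), large changes in curvature occur at only a few places on each line, although these places depend on the inequality. The subspaces $E_j$ share a small number of functions among all the possible places.

Lemma 3.2 can be applied repeatedly, so the upper bound is not restricted to two blocks.

**Corollary 3.5.** *Associate with each node $b$ of a finite tree a subset of the variables $x\in[0,1]^n$ and a vector $H_b$ of polynomials in those variables. Assume that the nodes containing any given variable form a non-empty subtree, and that adjacent nodes share between $1$ and $d$ variables. Convexify each block $z_b\ge H_b$, and link adjacent blocks that share $d'$ variables by $\Phi_{d',k}$. The resulting relaxation is within Hausdorff distance $C\eta_d(k)$ of the simultaneous convex hull, where $C$ depends on the tree and the polynomials.*

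*Proof.* Define $\Lambda$ for this hull as before. For $\ell\in\Lambda$, substituting $z_b=H_b$ and $x=\kappa(\theta)$ gives an inequality $\sum_bf_b\ge0$ on $\mathbb R^n$. Here $f_b$ is regular and depends only on the variables of $b$.

Take a leaf $b$ with neighbor $b'$. Let $A$ and $B$ be the infima of $f_b$ and of the sum of the remaining terms, respectively, with the variables shared by $b$ and $b'$ held fixed. By the subtree assumption, these infima are over disjoint sets of variables, so $A+B\ge0$. Lemma 3.2 gives a function $g$ of the shared variables such that $f_b+g\ge0$ and the remaining sum is at least $g$. Replace $f_{b'}$ by the regular function $f_{b'}-g$, delete $b$, and repeat.

We obtain a function $g_e$ satisfying (6) for each edge $e$. For the original functions $f_b$, we have $f_b+\sum_{e\ni b}\pm g_e\ge0$ at every node, with opposite signs at the two ends of each edge. Set $\theta=\kappa^{-1}(x)$, take expectations under the certificate of each block, and add. As in Lemma 2.2, and by Lemma 3.3, an edge with $d'$ shared variables contributes an error of at most $C\eta_{d'}(k)\le C\eta_d(k)$. The analogue of (1) completes the proof. □

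The next example shows that Theorem 3.4 fails without semialgebraicity, even for quadratic functions over convex domains.

**Example 3.6.** The Rudin–Shapiro polynomial $P_j$ has degree $2^j-1$, has coefficients $\pm1$, and has modulus at most $2^{(j+1)/2}$ on the unit circle [16]. Let

$$g(x)=\operatorname{Re}\sum_{j\ge1}j^{-2}4^{-j}\prod_{l=1}^d\Big(2^{-(j+1)/2}\,e^{2\pi\mathrm i2^jx_l}\,P_j(e^{2\pi\mathrm ix_l})\Big).$$

By Bernstein's inequality, the second derivatives of the $j$th term are $O(j^{-2})$. Hence $g$ is periodic and twice continuously differentiable. Apply Lemma 2.6 to a small positive multiple of $g$.

Let $\Phi$ consist of $k\ge2$ functions, let $n=k+d+1$, and let $\epsilon>\operatorname{err}(\Phi)$. By Lemmas 2.2 and 2.3, the kernel $g(u-t)$ on $U\times U$ is uniformly within $C\epsilon$ of a kernel of rank at most $n$. Its singular values are the moduli of the Fourier coefficients of $g$. For each $j$, at least $2^{jd}$ of them equal $\frac12j^{-2}4^{-j}2^{-(j+1)d/2}$.

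Take the smallest $j$ with $2^{jd}\ge2n$. By the Eckart–Young theorem, every kernel of rank at most $n$ has $L_2$ distance at least $cj^{-2}4^{-j}$ from $g(u-t)$. Therefore

$$\operatorname{err}(\Phi)\ge c\,k^{-2/d}/\log^2k .$$

Together with Proposition 3.1, this shows that the optimal worst-case exponent over general compact convex sets $V$ and $W$ is $2/d$. □

## 4 Conclusions

We studied how well finitely many linear equations can replace the equality of marginals that is used to combine inclusion certificates. They cannot replace it exactly, even for two bivariate quadratics over a cube. For polynomial blocks that share $d$ variables in a hypercube and have compact semialgebraic private domains, the optimal worst-case exponent is $5/(2d)$ for $d\le5$ and $2/(d-1)$ for $d\ge5$. Moments and partitions into boxes fall short of this exponent in every dimension.

Our bounds match up to constants for $d\le4$, and a logarithmic gap remains for $d\ge5$. The linking functions of Theorem 3.4 come from an existence theorem, and we have not bounded the cost of convexifying a block that contains them. It remains open whether the same exponent can be attained by explicit functions whose enlarged blocks have comparably small formulations.
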